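# Area Protection Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

### a short proof for teams moving in turns, with an extension to grids

**Keywords:** area protection, adversarial path-finding, mobile agents, quantified Boolean formulas, PSPACE-hardness, grid graphs

**Abstract.** We consider the area protection problem, in which two teams move in turns on an undirected graph and the defenders must keep every attacker away from its own target. Ivanová and Surynek showed that it is PSPACE-hard to decide whether the defenders can succeed. We give a short proof directly from quantified Boolean formulas. Apart from single edges and paths, the reduction uses one building block, a Y-shaped tree. If the formula is true, each defender walks to one vertex and stays there forever. If it is false, some $k$ targets are threatened at once while only $k-1$ defenders are within reach. Separately, we apply the same construction to planar formulas and obtain PSPACE-hardness on 4-connected grids with obstacles.

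## 1 INTRODUCTION

This note concerns the *Area Protection Problem* (APP) of Ivanová and Surynek (2017); see also (Ivanová et al., 2018). *Attackers* and *defenders* share a graph, and every attacker has a target vertex of its own. Agents cannot be captured or displaced, so the defenders can protect the targets only by standing in the way.

The main theorem of that paper says that it is PSPACE-hard to decide whether all targets can be protected. Our contribution is a simpler proof, given in full in Section 3. Its only external ingredient is the PSPACE-hardness of quantified Boolean formulas (QBF). As in the original proof, the teams move in turns.

The original paper also restricts its attention to grid maps, although its reduction is not embedded in a grid. To cover this narrower reading of the theorem too, Section 4 embeds our reduction in a grid. Section 3 does not depend on it.

### 1.1 Related Works

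The closest work is the original proof, which draws on an earlier reduction for adversarial cooperative path-finding (Ivanová and Surynek, 2014). We keep two of its ideas: a truth value is a choice between two paths, and path lengths enforce the order of the quantifiers. We use no lemma from either paper.

Our treatment of clauses is adapted from the textbook reduction of 3SAT to Vertex Cover (Garey and Johnson, 1979). There a clause covers all but one of its literal occurrences, and a variable has to cover the last one. Variable gadgets that send two players along opposite branches also occur in (Demaine et al., 2018).

Several neighboring games are known to be hard. Adversarial multi-agent path finding, where a team must bring *all* its agents to their goals, is EXPTIME-complete (Ivanová and Surynek, 2021). The guarding game, with one robber and a protected region, is E-complete (Šámal and Valla, 2014). The rendezvous game with adversaries is PSPACE-hard, again by reduction from QBF (Fomin et al., 2021). Their winning conditions differ from that of APP, and we do not use these results.

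### 1.2 The Simplification

In the original reduction, an existential variable needs five agents and a diamond with four attached paths. Clause defenders enter the diamonds at individual entry points and meet variable defenders there. The targets are then saved by train-like moves, under deadlines chosen for each clause.

Here an existential variable needs one agent, and defenders never have to meet. For a formula with $n$ variables, no two agents can interact before round $n$. A successful defense does not move after round $n$, and a successful attack ends in round $n+2$. This is why arbitrary play by the opponent, including waiting and retreating, can be handled in a few lines.

## 2 PRELIMINARIES

An instance $\Sigma=(G,A,D,\alpha_0,\delta^A)$ consists of an undirected graph $G=(V,E)$, a set $A$ of attackers, a set $D$ of defenders, an injective initial placement $\alpha_0:A\cup D\to V$, and an injective assignment of targets $\delta^A:A\to V$.

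In each *round* the attackers take a turn and then the defenders do. (The opposite order is treated in Section 5.) In a team's turn, each of its agents waits or moves to an adjacent vertex, all at once, subject to two rules:

- no two agents end up on the same vertex;
- no two agents swap places along an edge.

In particular, an agent may enter a vertex that a teammate is leaving. The defenders have full control of their moves. As noted in the original paper, this is the same as allowing them to reallocate their destinations at every step.

**Definition 1.** The *decision APP* asks whether, in a given instance $\Sigma$, the defenders have a strategy under which no attacker $a$ ever occupies $\delta^A(a)$.

We reduce from the PSPACE-complete problem of deciding whether

$$\varphi=Q_1x_1\cdots Q_nx_n\;(C_1\wedge\dots\wedge C_m),\qquad Q_i\in\{\exists,\forall\},$$

is true (Stockmeyer and Meyer, 1973; Garey and Johnson, 1979). Each clause is a nonempty disjunction of literals on distinct variables. Let two players $\exists$ and $\forall$ set their variables in the order $x_1,\dots,x_n$. If $\varphi$ is true, $\exists$ has a strategy that satisfies every clause. Otherwise $\forall$ has a strategy that falsifies some clause.

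## 3 THEORETICAL PROPERTIES

We build an instance from $\varphi$. Each of the $2n$ literals $\ell$ is a vertex, called a *gate*. For each clause $C$ and each literal $\ell\in C$, a vertex $t_{C,\ell}$ is joined by an edge to the gate $\ell$. The gates and the vertices $t_{C,\ell}$ form the *core*.

An *$i$-fork* to core vertices $p$ and $q$ is a Y-shaped tree. A path of $i-1$ edges leads from its *root* to a branching vertex. From there two *prongs* of $n-i+1$ edges lead to $p$ and $q$. All vertices other than $p$ and $q$ are new, and one agent starts at the root. The agents are as follows.

- For each **variable** $x_i$, a defender $d_i$ has an $i$-fork to the gates $x_i$ and $\neg x_i$.
- For each **universal variable** $x_i$, an attacker $u_i$ has a second $i$-fork to the same gates. It serves only to obstruct $d_i$, so its target is a new isolated vertex.
- For each **clause** $C=\ell_1\vee\dots\vee\ell_k$, there are $k-1$ defenders, the *guards* of $C$. The $j$-th guard has an $n$-fork to $t_{C,\ell_j}$ and $t_{C,\ell_{j+1}}$.
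- For each **occurrence** $\ell\in C$, an attacker $a_{C,\ell}$ with target $t_{C,\ell}$ starts at the far end of a new path of $n+1$ edges attached to the gate $\ell$.

This completes the construction, which takes polynomial time.

```
                      d_i
                       |
                       | n
            n+1        |        1               n
  a(C,l) ---------- gate l ---------- t(C,l) ------- guard of C
                       |
                       | n
                       |
                      u_i   (if x_i is universal)
```

*Figure 1: Path lengths around an occurrence of a literal $\ell$ of $x_i$ in a clause $C$. The second prong of each fork is omitted.*

For example, take $\forall x_1\exists x_2\,(x_1\vee x_2)\wedge(\neg x_1\vee\neg x_2)$, and let $u_1$ head for the gate $x_1$. Then $d_1$ and $d_2$ close the gates $\neg x_1$ and $x_2$. The two guards occupy $t_{C_1,x_1}$ and $t_{C_2,\neg x_2}$, the targets behind the open gates.

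An agent *advances* when it moves one edge farther from its starting vertex. The path lengths give the following fact.

> $(\ast)$ Before round $n$, every agent is outside the core, on its own fork or path. In round $n$, only agents on forks can enter the core. The agent of an $i$-fork can enter $p$ in round $n$ only if it advances in every round and takes the prong to $p$ in round $i$.

**Theorem 1.** *The decision APP, with teams moving in turns on an undirected graph, is PSPACE-hard.*

*Proof.* We show that the defenders can win if and only if $\varphi$ is true.

**Suppose that $\varphi$ is true.** All defenders advance for $n$ rounds, and in their turn of round $i$ they give $x_i$ a value. If $x_i$ is existential, they follow the strategy of $\exists$. If $x_i$ is universal and $u_i$ has just taken the prong to $\ell$, they make $\ell$ false; if $u_i$ has taken no prong, they choose either value. Then $d_i$ takes the prong to the true gate. By $(\ast)$, no other agent can get there first.

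In round $n$ all values are known, and each clause $C=\ell_1\vee\dots\vee\ell_k$ has a true literal $\ell_s$. Its $j$-th guard steps onto $t_{C,\ell_j}$ if $j<s$ and onto $t_{C,\ell_{j+1}}$ otherwise. These vertices are free by $(\ast)$.

The defenders never move again. They occupy every target of $C$ except $t_{C,\ell_s}$, and $a_{C,\ell_s}$ is shut in its path by the defender on the gate $\ell_s$. The targets of the $u_i$ are unreachable, so the defenders win.

**Suppose that $\varphi$ is false.** All attackers advance for $n$ rounds, and in round $i$ they give $x_i$ a value. If $x_i$ is universal, they follow the strategy of $\forall$, and $u_i$ takes the prong to the false gate. If $x_i$ is existential and $d_i$ takes the prong to $\ell$ in round $i$, they make $\ell$ true; if $d_i$ takes no prong, they choose either value. In the end, some clause $C$ has all its $k$ literals false.

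After round $n$, no defender stands on a false gate. Indeed, by $(\ast)$ the only candidate for the false gate of $x_i$ is $d_i$. If $x_i$ is universal, $u_i$ got there first. If $x_i$ is existential, $d_i$ did not take that prong in round $i$.

In round $n+1$, each attacker $a_{C,\ell}$ with $\ell\in C$ steps onto its gate, while any $u_i$ standing there steps back into its own empty fork. Now $k$ attackers are adjacent to their targets. The other neighbors of these targets lie on the forks of the guards of $C$. Hence, by $(\ast)$, only those $k-1$ guards can be on these targets after the defenders' reply. One target stays free, and its attacker enters it in round $n+2$. ∎

## 4 GRID INSTANCES

A *4-connected grid with obstacles* is a finite induced subgraph of the square lattice $\mathbb Z^2$. To carry the construction over to such graphs we use two classical results.

- Deciding the truth of $\varphi$ remains PSPACE-hard when every clause has at most three literals and the variable–clause incidence graph is planar (Lichtenstein, 1982).
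- A planar graph of maximum degree at most four can be drawn without crossings so that its vertices are lattice points and its edges are lattice paths. Such a drawing, of polynomial width and height, can be found in polynomial time (Valiant, 1981; Tamassia and Tollis, 1989).

**Theorem 2.** *The decision APP, with teams moving in turns, is PSPACE-hard on 4-connected grids with obstacles.*

*Proof.* **The formula.** Start with a planar formula as above, and bound the occurrences by the usual cycle of implications (Tovey, 1984). If $x$ occurs $h\ge1$ times, replace its occurrences, in their cyclic order in a planar drawing, by new variables $y_1,\dots,y_h$. Quantify these existentially at the end of the prefix, and add the clauses

$$x\to y_1,\quad y_1\to y_2,\quad\dots,\quad y_h\to x.$$

They force $y_j=x$, so the truth value is preserved. The new cycle can be drawn in a small disc around the old vertex $x$, so planarity is preserved too.

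Now each variable occurs at most three times, each literal at most twice, and each literal of a universal variable at most once. Finally, append an existential variable that occurs nowhere. Call the result $\varphi$, with variables $x_1,\dots,x_n$, where $n\ge2$.

**The graph.** Apply the construction of Section 3 to $\varphi$. Whenever the paths of two attackers $a_{C,\ell}$ and $a_{C',\ell}$ end at the same gate, identify their last edges. Call the resulting graph $H$. A gate meets at most one such edge, together with either one prong and at most two targets, or two prongs and at most one target. All other vertices have degree at most three. So $H$ has maximum degree at most four.

To see that $H$ is planar, start from a drawing of the incidence graph. Replace each clause vertex by its at most three targets, linked in a row by the prongs of its guards. Split each variable vertex into its two gates, linked by the prongs of one or two forks. The split needs no crossing, because among at most three edges around a vertex, those of the same sign are consecutive. The rest of $H$ consists of pendant trees and isolated vertices.

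**Subdivision.** For $K\ge1$, obtain $H_K$ by replacing each edge of $H$ with a path of $K$ edges. The core still consists of the gates and the vertices $t_{C,\ell}$. Put $T=Kn$ and $r_i=(i-1)K+1$. Agents on forks start at their roots, and $a_{C,\ell}$ starts on its own path at distance $T+1$ from $\ell$. We claim that the defenders can win on $H_K$ if and only if $\varphi$ is true.

Fact $(\ast)$ holds with rounds $T$ and $r_i$ in place of rounds $n$ and $i$. If $\varphi$ is true, the defense from Theorem 1 works with these substitutions, the guards choosing their prongs in round $r_n$.

If $\varphi$ is false, the attackers assign values as before. Since $x_n$ occurs nowhere, they know a falsified clause $C$ before round $r_n$. This is the first round in which an attacker can enter a shared part of two paths. From then on the attackers of the other clauses wait. As before, no defender is on a false gate after round $T$, and the $k$ attackers of $C$ step onto their gates in round $T+1$.

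Suppose a defender visits $t=t_{C,\ell}$ by round $T+K$, and let $v$ be the first core vertex it visits. It reaches $v$ no earlier than round $T$, so $v$ is within distance $K$ of $t$. The only core vertex other than $t$ that is this close is the gate $\ell$. It lies at distance exactly $K$, and no defender was there in round $T$. Thus $v=t$, and the defender is a guard of $C$.

Each of the $k-1$ guards has at most one first core vertex. So some $t_{C,\ell}$ is visited by no defender up to round $T+K$. The subdivided edge from $\ell$ to this target is empty when $a_{C,\ell}$ enters it, and a defender entering later through $\ell$ cannot overtake. Hence $a_{C,\ell}$ reaches its target in round $T+K+1$. This proves the claim.

**The drawing.** It remains to realize some $H_K$ as a grid, which we do by the standard device of padding edges with zigzags. Draw $H$ on the lattice, let $L$ be the greatest length of an edge, and scale the drawing by $24L$.

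On an edge of former length $\lambda$, choose one former unit segment. After a translation, and an exchange of coordinates if it is vertical, it runs from $(0,0)$ to $(24L,0)$. For each $c=8L+4j$ with $0\le j<2(L-\lambda)$, replace the piece from $(c,0)$ to $(c+2,0)$ by the detour

$$(c,0)\to(c,6L)\to(c+2,6L)\to(c+2,0).$$

Each detour adds $12L$ to the length, so every edge ends up with length $K=24L^2$.

The detours of a segment lie in the rectangle $[8L,16L]\times[0,6L]$, and their vertical sides are at least two apart. These rectangles are at distance at least two from one another and from all other former unit segments. Thus two used lattice points are adjacent only if they are consecutive on the drawing of an edge. Making all unused points obstacles gives exactly $H_K$, in a grid of polynomial size. ∎

## 5 VARIANTS OF THE MODEL

**Defenders first.** Both theorems also hold if the defenders move first. Put an unused existential variable at the front of the prefix. The winning attack then opens with one fixed move, in which every attacker advances, while the winning defense copes with any opening. Take the configuration after that move as the initial one.

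**Connected graphs.** Neither theorem depends on having isolated targets. Station an extra defender on each of them. Choose a fork root or an isolated target in every component, and chain the chosen vertices by new paths of $n+2$ edges. For Theorem 2 do this in $H$, which stays planar and of maximum degree at most four. In the winning defense the extra defenders stand still, and the new paths give no $a_{C,\ell}$ a way around its gate. The winning attack ends before any defender can traverse a new path.

## CONCLUDING REMARKS

The PSPACE-hardness of APP follows from two simple mechanisms. Forks schedule the choices of truth values, and a shortage of one guard per clause tests them. The attack in Theorem 1 succeeds in round $n+2$, so the problem also remains hard when the targets need protection only up to a time limit given in unary. We have not addressed the question, raised by Ivanová and Surynek, of whether APP without a time limit belongs to PSPACE.

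## REFERENCES

Demaine, E. D., Hendrickson, D. H., and Lynch, J. (2018). Toward a general theory of motion planning complexity: Characterizing which gadgets make games hard. arXiv:1812.03592.

Fomin, F. V., Golovach, P. A., and Thilikos, D. M. (2021). Can Romeo and Juliet meet? Or rendezvous games with adversaries on graphs. arXiv:2102.13409.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.

Ivanová, M. and Surynek, P. (2014). Adversarial cooperative path-finding: Complexity and algorithms. In *Proc. ICTAI 2014*, pages 75–82.

Ivanová, M. and Surynek, P. (2017). Area protection in adversarial path-finding scenarios with multiple mobile agents on graphs: A theoretical and experimental study of target-allocation strategies for defense coordination. arXiv:1708.07285.

Ivanová, M. and Surynek, P. (2021). Adversarial multi-agent path finding is intractable. In *Proc. ICTAI 2021*.

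Ivanová, M., Surynek, P., and Hirayama, K. (2018). Area protection in adversarial path-finding scenarios with multiple mobile agents on graphs: A theoretical and experimental study of strategies for defense coordination. In *Proc. ICAART 2018*.

Lichtenstein, D. (1982). Planar formulae and their uses. *SIAM Journal on Computing*, 11(2):329–343.

Šámal, R. and Valla, T. (2014). The guarding game is E-complete. *Theoretical Computer Science*, 521:92–106. arXiv:1112.6140.

Stockmeyer, L. J. and Meyer, A. R. (1973). Word problems requiring exponential time. In *Proc. STOC 1973*, pages 1–9.

Tamassia, R. and Tollis, I. G. (1989). Planar grid embedding in linear time. *IEEE Transactions on Circuits and Systems*, 36(9):1230–1234.

Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89.

Valiant, L. G. (1981). Universality considerations in VLSI circuits. *IEEE Transactions on Computers*, C-30(2):135–140.
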